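\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Dnat}{\mathcal{D}^*}
\newcommand{\A}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Inv}{\mathsf{Inv}}

\title{Outcome Indistinguishability at Distance One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is outcome indistinguishable (OI) if auditors cannot tell real outcomes from outcomes drawn according to its scores. Dwork, Kim, Reingold, Rothblum and Yona showed that small OI predictors always exist when an auditor sees only the score of the sampled individual. Their conditional lower bounds use auditors that make polynomially many queries, and distributions that are as expensive to sample as they are to predict.

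We show that the positive result already fails at Hamming distance one. If one-way functions exist, there is a polynomial-time sampleable distribution on which every polynomial-size predictor is caught by one of three fixed, efficient auditors. Each auditor sees a single score: that of the sampled record with at most one random bit flipped. One-way functions are also necessary for this conclusion. For auditors with $q\ge\poly(1/\eps)$ queries and advantage $\eps$, we show that the known overhead $q^{O(1/\eps^2)}$ is optimal if exponentially hard one-way functions exist, even when Nature runs in time $\poly(\log q,1/\eps)$.
\end{abstract}

\section{Introduction}

A lender's algorithm reports that an applicant will repay with probability $0.7$. Since the loan is made only once, this number cannot be checked directly. Outcome indistinguishability, introduced by Dwork, Kim, Reingold, Rothblum and Yona~\cite{OI}, asks for something that can be checked: auditors should be unable to tell real outcomes from outcomes simulated using the scores. Much of its appeal comes from a feasibility theorem. However complicated Nature is, simple auditors who see an individual and that individual's score can be satisfied by a simple predictor.

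Auditors may want slightly more. What would the score have been if one entry in the applicant's file had been different? We ask whether the feasibility theorem survives this question, and whether it helps to assume that Nature is itself an efficient process. Under the most basic assumption of cryptography, both answers are negative.

\subsection{Audits that Look One Step Away}

\paragraph{Basic notation.} Nature is a distribution $\Dnat$ over pairs $(i,o^*)$ consisting of an individual $i\in\bits^d$ and an outcome $o^*\in\bits$. Write $p^*(i)=\Pr[o^*=1\mid i]$. A predictor is a function $p:\bits^d\to[0,1]$, and its size is the size of a Boolean circuit that outputs its scores in binary. The advantage of a randomized oracle algorithm $A$, which we call an auditor, is
\[
\Delta_A(p)=\Pr[A^p(i,o^*)=1]-\Pr[A^p(i,\tilde o)=1],
\qquad (i,o^*)\sim\Dnat,\quad \tilde o\sim\mathrm{Ber}(p(i)).
\]
The predictor is \emph{$(\A,\eps)$-OI} if $|\Delta_A(p)|\le\eps$ for all $A\in\A$. This is oracle-access OI in the terminology of~\cite{OI}. Sample-access OI is the special case in which the only query is $i$.

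\paragraph{Known bounds.} For auditors of size $s$, there are always sample-access OI predictors of size $O(s/\eps^2)$. With $q$ arbitrary queries, the bound becomes $s\cdot(2q+1)^{O(1/\eps^2)}$ \cite[Section 5]{OI}. The same work gives two lower bounds \cite[Section 6]{OI}. Hardness of clique counting forces an exponent of $\Omega(1/\eps)$, and $\mathsf{BPP}\ne\mathsf{PSPACE}$ rules out polynomial-time predictors at inverse-polynomial $\eps$.

These results leave room for three improvements to the upper bound. Both lower bounds use polynomially many queries, so a few queries might be harmless. In both, Nature samples an outcome by computing the hard function $p^*$, so there might always be a predictor that costs little more than Nature's sampler. Finally, the true exponent might be $1/\eps$ rather than $1/\eps^2$.

\subsection{Our Contributions}

We rule out all three improvements under cryptographic assumptions.
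\begin{enumerate}[(1)]
\item We show that one query, at distance at most one from the sample, makes OI infeasible for an efficiently sampleable Nature. This statement is equivalent to the existence of one-way functions.
\item We match the exponent $1/\eps^2$ in the many-query upper bound, again for an efficiently sampleable Nature.
\end{enumerate}

\paragraph{Hardness from one flipped bit.} Let $e_1,\dots,e_d$ be the unit vectors and let $e_0=0$. A \emph{one-flip auditor} receives the individual $i$, the outcome, a uniformly random $h\in\{0,\dots,d\}$, and the single score $p(i\oplus e_h)$. It does not even choose its query.

\begin{result}[Informal; see Corollary~\ref{cor:equiv}]\label{res:one}
One-way functions exist if and only if there are a polynomial-time sampleable Nature, a class $\A$ of three polynomial-time one-flip auditors, and an inverse-polynomial $\eps$ for which no polynomial-size predictor is $(\A,\eps)$-OI.
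\end{result}

With a subexponentially secure hash function, the lower bound is $2^{(1/\eps)^{\Omega(1)}}$. The upper bound for one query is $s\cdot2^{O(1/\eps^2)}$. We do not determine the best power of $1/\eps$ in this case.

\paragraph{The optimal exponent.} With more queries, the bounds meet.

\begin{result}[Informal; see Corollary~\ref{cor:exp}]\label{res:two}
Suppose exponentially hard one-way functions exist. For all small $\eps$ and all $q\ge\poly(1/\eps)$, there are a Nature sampleable in time $\poly(\log q,1/\eps)$ and one auditor $A$ of size at most $q$ such that every $(\{A\},\eps)$-OI predictor has size $q^{\Omega(1/\eps^2)}$.
\end{result}

\paragraph{Discussion.} Queries made before the sample arrives add no power beyond sample access \cite[Section 2.1]{OI}. Theorem~\ref{res:one} shows how little dependence on the sample is needed to change this. A log of the scores given to slightly corrupted copies of the records is enough.

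The theorem also separates the cost of generating data from the cost of modeling it. Nature and the auditors run in one fixed polynomial time, yet predictors of every polynomial size are refuted. Our distributions are artificial. Their role is to show what a general feasibility theorem cannot promise.

\subsection{Technical Overview}

\paragraph{Hints in place of self-reductions.} Cryptography easily makes outcomes hard to predict, but this alone does not make OI hard: the constant score $1/2$ models a pseudorandom outcome very well. As in~\cite{OI}, the auditor must use the predictor's answers on easier instances to refute it on harder ones. There, this relies on functions that are both downward and random self-reducible, and the authors ask whether cryptographic assumptions could supply such functions. We avoid needing either property.

Nature picks a secret $x$ and publishes a hash $y=F(x)$, together with a hint $u$ at a random distance from $x$. The outcomes are the wire values in the computation of $F(x)$. The wires are known when $u=x$, and often cannot be determined when $u$ is uniform. So there are noticeably many adjacent hints $u,u'$ such that the predictor knows the wires at $u'$ but not at $u$. An auditor with many queries could read the wires at $u'$, verify them, and bet against the predictor at $u$. Verification is essential, because bets based on false wires could cancel the winnings.

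\paragraph{Verification with one query.} We add individuals whose outcome probability encodes a signed sum $\theta=\sum_k c_k\alpha_k(v)$ of affine functions of the wire vector $v$. Two auditors force the scores of these individuals to agree with the scores of the separate wires. These are linear conditions, so each can be enforced one query at a time.

The third auditor reads $\theta$ and stakes $c_j\sin(\pi\theta)$ on wire $j$. Averaged over the random signs, this stake is
\[
\sin(\pi\alpha_j(v))\prod_{k\ne j}\cos(\pi\alpha_k(v)).
\]
We choose the functions so that the sine reads wire $j$, while the product is exponentially small unless $v$ is close to a valid computation with output $y$. Thus the auditor verifies the whole computation in expectation, although no single run does so. The predictor can cancel its winnings only by describing a different preimage of $y$, which is a hash collision.

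\paragraph{Reaching $1/\eps^2$.} For Theorem~\ref{res:two}, the hints come in $m$ levels. Adjacent levels differ by $\Theta(\log q)$ bits, which the auditor can enumerate. Each individual holds an independent instance from every level, and the outcome is the majority of their labels. With constant probability, the auditor learns a label that the predictor does not know. One label gives advantage $\Omega(1/\sqrt m)$ on the majority, so we can afford $m=\Theta(1/\eps^2)$ levels.

\subsection{Broader Context and Related Notions}

\paragraph{The complexity of indistinguishable predictors.} The closest work is~\cite{OI}, whose constructions extend those for regularity and multicalibration~\cite{TTV,HKRR}. For auditors without queries, black-box constructions need $\Omega(1/\eps^2)$ calls to the auditors~\cite{CCL,DLLT}. Majority is a familiar source of such quadratic bounds, from boosting~\cite{Freund} to recent work on multiaccuracy oracles~\cite{CGKRST}. Here it places the quadratic in the exponent of an unrestricted circuit lower bound. Supersimulators~\cite{DT} fool distinguishers larger than themselves, and have polynomial size when $\eps$ is constant.

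\paragraph{Forecast testing.} Fortnow and Vohra~\cite{FV} give efficient tests that are computationally hard to pass for a forecaster who does not know Nature. Chung, Lui and Pass~\cite{CLP} study polynomial-time Nature and show that, under their basic definition, an uninformed efficient forecaster can pass every complete efficient test. Our predictors may depend on a full description of Nature. Our first two auditors profit from incoherent probabilities, as in the classical Dutch-book argument; see~\cite{Paleka} for its use in evaluating forecasters.

\paragraph{Cryptography and lattices.} The necessity of one-way functions in Theorem~\ref{res:one} is a standard application of distributional inversion~\cite{ILuby,ILevin}. Hashing to isolate a preimage, used in Section~\ref{sec:exp}, comes from the same line of work. Detecting closeness to a lattice by an average of cosines is an idea of Aharonov and Regev~\cite{AR}.

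\paragraph{Organization.} Section~\ref{sec:prelim} sets out the model and the results we use. Section~\ref{sec:flip} proves Theorem~\ref{res:one}, and Section~\ref{sec:exp} proves Theorem~\ref{res:two}.

\section{One-Flip Outcome Indistinguishability}\label{sec:prelim}

Each of our auditors first computes a \emph{stake} $B\in[-1,1]$ without looking at the outcome $o$. It then accepts with probability $\frac12+(o-\frac12)B$. Its advantage is therefore
\begin{equation}\label{eq:adv}
\Delta_A(p)=\E[(o^*-p(i))B].
\end{equation}

\begin{definition}[One-flip bets]
A one-flip bet is an expression
\[
\beta(i)=\sum_{h=0}^d B_h\bigl(i,p(i\oplus e_h)\bigr),
\]
where each $B_h$ is a fixed function with values in $[-1,1]$. Its \emph{gain} is $\E[(o^*-p(i))\beta(i)]$.
\end{definition}

The corresponding one-flip auditor stakes $B_h(i,p(i\oplus e_h))$ for the random $h$ it receives. By~\eqref{eq:adv}, its advantage is the gain divided by $d+1$.

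\paragraph{Precision.} We describe samplers and stakes using real arithmetic. Changing Nature by $\delta$ in statistical distance changes an advantage by at most $2\delta$. Changing the stakes by $\delta$ changes it by at most $\delta$. The stakes in Section~\ref{sec:flip} are Lipschitz in the score, with polynomial constants. Hence our theorems hold for efficient finite-precision implementations after halving $\eps$.

\paragraph{Cryptographic tools.} Function families are indexed by a security parameter $\lambda$ and are computable in time $\poly(\lambda)$. A family is one-way if every polynomial-size circuit family inverts it with negligible probability on the image of a uniform input. A \emph{second preimage} of $x$ under $F$ is an $x'\ne x$ with $F(x')=F(x)$. We use three known results.

\begin{theorem}[\cite{Rompel,HHRVW}]\label{thm:spr}
If one-way functions exist, there is a family $F_\lambda:\bits^{n(\lambda)}\to\bits^{n'(\lambda)}$ with $n'<n$ such that every polynomial-size circuit family, given a uniform $x$, finds a second preimage of $x$ with negligible probability.
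\end{theorem}

The cited works construct universal one-way hash functions $H_k$ with uniform keys. The form above follows by setting $F(k,x)=(k,H_k(x))$.

\begin{theorem}[\cite{ILuby}]\label{thm:il}
Suppose one-way functions do not exist. For every function family $G$ and inverse polynomial $\delta$, there is a polynomial-size randomized circuit family $I$ such that, for infinitely many $\lambda$, the pairs $(\omega,G(\omega))$ and $(I(G(\omega)),G(\omega))$ are within statistical distance $\delta$. Here $\omega$ is uniform.
\end{theorem}

\begin{theorem}[\cite{GL,KM}]\label{thm:gl}
Given $\zeta>0$ and oracle access to $\varphi:\bits^k\to[0,1]$, a randomized algorithm running in time $\poly(k,1/\zeta)$ outputs a list with the following property. Each $a$ with $|\E_r[\varphi(r)(-1)^{\langle a,r\rangle}]|\ge\zeta$ appears in the list with probability at least $1/2$.
\end{theorem}

\section{Barriers to One-Flip Outcome Indistinguishability}\label{sec:flip}

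In this section we turn any OI predictor into an algorithm for finding second preimages. The reduction is unconditional.

\begin{theorem}\label{thm:flip}
Let $F:\bits^n\to\bits^{n'}$, where $1\le n'<n$, have a circuit of size $S\ge n$. From this circuit one can construct, in polynomial time, a sampler for a distribution $\Dnat$, a class $\A$ of three one-flip auditors, a value $\eps=1/\poly(S)$, and a randomized oracle circuit $\mathsf{Col}$ with the following property. If $p$ is $(\A,\eps)$-OI, then for uniform $x$, $\mathsf{Col}^p(x)$ outputs a second preimage of $x$ with probability at least $1/\poly(S)$.
\end{theorem}

\subsection{Checking a Computation with One Number}

\paragraph{Witnesses and checks.} Write the circuit using NAND gates. The \emph{witness} $w(x)\in\bits^N$ lists $x$ and then, for each gate, its output and the XOR of its two inputs. Pad it with zeros so that $N=O(S)$ is a power of two exceeding a sufficiently large absolute constant.

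For $y\in\bits^{n'}$, the \emph{checks} are the following affine functions of $v\in\mathbb{R}^N$:
\begin{itemize}
\item $v_j$, for every $j$;
\item $(v_{j_1}+v_{j_2}+2v_{j_3}-v_{j_4}-2)/4$, for each gate with inputs $j_1,j_2$, output $j_3$ and XOR coordinate $j_4$;
\item $(v_j-y_k)/4$, when $j$ carries the $k$th output of $F$;
\item $v_j/4$, for each padding coordinate $j$.
\end{itemize}
On a Boolean vector, the numerator of a gate check lies in $[-3,2]$. The check is thus an integer only if it is zero, which happens exactly when $v_{j_3}$ and $v_{j_4}$ are the NAND and XOR of the inputs. Consequently, a Boolean vector makes all checks integral if and only if it equals $w(x)$ for some $x\in F^{-1}(y)$.

\paragraph{The list of forms.} We build a list $\alpha_1,\dots,\alpha_K$ of affine functions in three steps. Let $a_k\in\mathbb{R}^N$ denote the linear part of $\alpha_k$.
\begin{enumerate}[(1)]
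\item For $j\le N$, let $\alpha_j(v)=(v_j-\frac12)/N$.
\item Append $32N$ copies of every check. Checks have coefficients in $\frac14\mathbb{Z}$, so every off-diagonal entry of $\sum_k a_ka_k^{\top}$ is now an even integer.
\item For each $j<j'$, let $\sigma$ be the $(j,j')$ entry of this matrix, and append $|\sigma|$ copies of $v_j-\mathrm{sgn}(\sigma)v_{j'}$.
\end{enumerate}
After step (3), the matrix $\sum_k a_ka_k^\top$ is diagonal. There are $O(N)$ checks, each involving at most four coordinates, so $K=\Theta(N^2)$. The vectors $a_k$ do not depend on $y$. They satisfy $\|a_k\|_\infty\le1$ and $\|a_k\|_1\le2$, and $|\alpha_k|\le2$ on $[0,1]^N$. The forms with $k>N$ come in identical pairs, and each is integral at $w(x)$ whenever $F(x)=y$.

For $c\in\{\pm1\}^K$ and $v\in[0,1]^N$, define
\[
\theta_y(c,v)=\sum_{k=1}^K c_k\alpha_k(v),
\qquad
\Phi_y(c,v)=\frac12+\frac{\theta_y(c,v)}{4K}\in[0,1].
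\]
Let $L(c)=\frac1{4K}\sum_k c_ka_k$. For uniform $c$, we have
\begin{equation}\label{eq:orth}
\Phi_y(c,v)=\Phi_y(c,0)+\sum_j L_j(c)v_j,
\qquad |L_j(c)|\le\tfrac14,
\qquad \E_c[L_jL_{j'}]=0\quad(j\ne j').
\end{equation}
For $j\le N$, independence of the signs and the angle-addition formulas give
\begin{equation}\label{eq:gamma}
\Gamma_j(v):=\E_c\bigl[c_j\sin(\pi\theta_y(c,v))\bigr]
=\sin(\pi\alpha_j(v))\prod_{k\ne j}\cos(\pi\alpha_k(v)).
\end{equation}
We suppress the dependence of $\Gamma_j$ on $y$. Set $\tau=1/(10K)$.

\begin{lemma}\label{lem:decode}
Let $v\in[0,1]^N$ and $j\le N$.
\begin{enumerate}[(a)]
\item If $\|v-w(x)\|_\infty>1/10$ for every $x\in F^{-1}(y)$, then $|\Gamma_j(v)|\le2^{-N}$.
\item If $F(x)=y$ and $\|v-w(x)\|_\infty\le1/10$, then $(2w_j(x)-1)\Gamma_j(v)\ge0$.
\item If $F(x)=y$ and $\|v-w(x)\|_\infty\le\tau$, then $(2w_j(x)-1)\Gamma_j(v)\ge1/(5N)$.
\end{enumerate}
\end{lemma}

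\begin{proof}
For (a), suppose every check at $v$ is within $1/10$ of an integer. Then $v$ is within $1/10$ of a Boolean vector $\bar v$ in every coordinate. The coefficients of a check have $\ell_1$-norm at most $5/4$, so its value at $\bar v$ is within $\frac1{10}+\frac18<\frac14$ of an integer. That value lies in $\frac14\mathbb{Z}$ and is therefore an integer. Thus $\bar v$ is the witness of a preimage of $y$, a contradiction. So some check is more than $1/10$ from every integer. Its copies in~\eqref{eq:gamma} give $|\Gamma_j(v)|\le\cos^{32N}(\pi/10)\le2^{-N}$.

For (b), the sine in~\eqref{eq:gamma} has the sign of $2w_j(x)-1$. The cosines with $k\le N$ have product at least $1-\frac N2(\frac{\pi}{2N})^2\ge\frac12$. The remaining cosines come in identical pairs, so their product is nonnegative.

For (c), each $\alpha_k(v)$ with $k>N$ is within $2\tau$ of an integer. The last product is then at least $1-\frac K2(2\pi\tau)^2\ge\frac12$. Moreover, $|\sin(\pi\alpha_j(v))|\ge2|\alpha_j(v)|\ge4/(5N)$. Multiplying the three bounds proves (c).
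\end{proof}

\subsection{Nature's Distribution}

Nature draws a uniform $x\in\bits^n$ and sets $y=F(x)$. It draws a uniform radius $r\in\{0,\dots,n\}$, and a uniform string $u$ at Hamming distance $r$ from $x$. Independently, it draws a uniform index $j\in[N]$, signs $c\in\{\pm1\}^K$, and a \emph{type} $t\in\bits$. The individual is the bit string
\[
i=(y,\ u,\ j,\ c,\ t\oplus u_1\oplus\dots\oplus u_n),
\]
of length $d=n'+n+\log_2N+K+1$. Given these choices, the outcome is Bernoulli with mean
\[
\mu=\begin{cases}w_j(x)&\text{if }t=0,\\ \Phi_y(c,w(x))&\text{if }t=1.\end{cases}
\]

The type can be read from $i$. Flipping the last bit changes only the type. Flipping a bit of $u$ changes both the hint and the type. Flipping a bit of $j$ or $c$ preserves the type.

Fix a predictor $p$, and write $p_t(y,u,j,c)$ for its score on the individual of type $t$ with these fields. Define
\[
v_j(y,u)=\E_c[p_0(y,u,j,c)],
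\qquad
g(y,u,c)=\E_j[p_1(y,u,j,c)].
\]
The vector $v(y,u)\in[0,1]^N$ is the predictor's estimate of the witness. Below, $\|\cdot\|$ is the $L_2$-norm under Nature's distribution of $(y,u,j,c)$. Since our bets depend only on $i$, we may replace $o^*$ by $\mu$ when computing gains.

\subsection{The Three Auditors}

Set
\[
\eta=N^{-40},\qquad \eps=\frac{\eta}{d+1},\qquad \delta_1=\sqrt{K\eta},\qquad \delta_2=4\sqrt{N\delta_1}.
\]
We define three one-flip bets and let $\A$ consist of their auditors. Throughout this subsection, $p$ is $(\A,\eps)$-OI, so each bet has gain at most $\eta$.

\paragraph{Irrelevant fields.} Let $H_0$ be the set of bit positions of $c$, and $H_1$ the set of bit positions of $j$. On an individual of type $t$, the first bet is
\[
\beta^{(1)}(i)=\frac1K\sum_{h\in H_t}\bigl(p(i\oplus e_h)-p(i)\bigr).
\]
This is a one-flip bet because $|H_t|\le K$.

\begin{claim}\label{cl:one}
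$\|p_0-v_j\|\le\delta_1$ and $\|p_1-g\|\le\delta_1$.
\end{claim}

\begin{proof}
Condition on $(x,u,t)$. Flipping a bit $h\in H_t$ preserves both the distribution of $i$ and the value of $\mu$. Hence
\[
\E\bigl[(\mu-p(i))(p(i\oplus e_h)-p(i))\bigr]=\tfrac12\E\bigl[(p(i\oplus e_h)-p(i))^2\bigr].
\]
The Poincar\'e inequality on the uniform cube \cite[Chapter 2]{OD} states that
\[
\mathrm{Var}(\varphi)\le\tfrac14\sum_h\E_z\bigl[(\varphi(z\oplus e_h)-\varphi(z))^2\bigr].
\]
Apply it to the bits in $H_t$ and average over everything else. Each type has probability $1/2$, so the gain is at least $(\|p_0-v_j\|^2+\|p_1-g\|^2)/K$.
\end{proof}

\paragraph{Consistency between the types.} In the second bet, $p_0$ and $p_1$ are both evaluated at the sample's fields $(y,u,j,c)$:
\[
\beta^{(2)}(i)=\begin{cases}
L_j(c)\bigl(p_1-\Phi_y(c,0)\bigr)-L_j(c)^2p_0&\text{if }t=0,\\[2pt]
L_j(c)p_0-\bigl(p_1-\Phi_y(c,0)\bigr)/N&\text{if }t=1.
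\end{cases}
\]
In each case, one term uses $p(i)$ and the other uses the score with the last bit flipped. So this too is a one-flip bet.

\begin{claim}\label{cl:two}
$\|p_1-\Phi_y(c,v(y,u))\|\le\delta_2$.
\end{claim}

\begin{proof}
The bet has absolute value at most $1$ and is $1$-Lipschitz in each of $p_0$ and $p_1$. Replace $p_0$ by $v_j$ and $p_1$ by $g$, both in the bet and in the factor $\mu-p(i)$. By Claim~\ref{cl:one}, this changes the gain by at most $3\delta_1$.

Write $w=w(x)$ and $R=g-\Phi_y(c,v)$. After the replacement, the factor for type $0$ is $w_j-v_j$, which does not depend on $c$. By~\eqref{eq:orth}, the average of the bet over $c$ is $\E_c[L_j(c)R]$. The factor for type $1$ is $\Phi_y(c,w)-g$, which does not depend on $j$. The average of the bet over $j$ is $-R/N$. The modified gain is therefore
\[
\frac1{2N}\E\Bigl[R\sum_{j=1}^N L_j(c)(w_j-v_j)\Bigr]
-\frac1{2N}\E\bigl[R\,(\Phi_y(c,w)-g)\bigr]
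=\frac{\|R\|^2}{2N},
\]
since the inner sum equals $\Phi_y(c,w)-\Phi_y(c,v)$. It follows that $\|R\|^2\le2N(\eta+3\delta_1)\le8N\delta_1$. The norm in the claim is at most $\delta_1+\|R\|\le\delta_2$.
\end{proof}

\paragraph{Learning from a neighbor.} For a neighbor $u'$ of $u$ in the cube, let
\[
\hat\theta(u')=\begin{cases}
\theta_y(c,w(u'))&\text{if }F(u')=y,\\
4K\bigl(p_1(y,u',j,c)-\tfrac12\bigr)&\text{otherwise.}
\end{cases}
\]
The third bet is zero on type $1$. On type $0$ it is
\[
\beta^{(3)}(i)=\frac1n\sum_{u'\text{ adjacent to }u}c_j\sin\bigl(\pi\hat\theta(u')\bigr).
\]
Flipping a bit of $u$ also changes the type from $0$ to $1$, so this is a one-flip bet.

For the analysis, let $u'$ be a uniformly random neighbor of $u$. Define
\[
z(y,u)=\begin{cases}w(u)&\text{if }F(u)=y,\\ v(y,u)&\text{otherwise,}\end{cases}
\qquad
Z=\frac1N\sum_{j=1}^N\bigl(w_j(x)-v_j(y,u)\bigr)\,\Gamma_j\bigl(z(y,u')\bigr).
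\]

\begin{claim}\label{cl:three}
$\E[Z]\le2\eta+\delta_1+8\pi K\delta_2=O(N^{-7})$.
\end{claim}

\begin{proof}
Given $x$ and the distance $r'$ between $u'$ and $x$, the string $u'$ is uniform on the sphere of that radius. Each value of $r'$ has probability at most
\[
\frac1{n+1}\Bigl(\frac{r'+1}{n}+\frac{n-r'+1}{n}\Bigr)\le\frac2{n+1}.
\]
So the law of $(x,u')$ is pointwise at most twice the law of $(x,u)$. By Claim~\ref{cl:two},
\[
\E\bigl|\hat\theta(u')-\theta_y(c,z(y,u'))\bigr|
\le4K\,\E\bigl|p_1(y,u',j,c)-\Phi_y(c,v(y,u'))\bigr|\le8K\delta_2.
\]
Twice the gain of the third bet is $\E[(w_j(x)-p_0)\,c_j\sin(\pi\hat\theta(u'))]$. Replacing $p_0$ by $v_j(y,u)$ changes this by at most $\delta_1$. Then replacing $\hat\theta(u')$ by $\theta_y(c,z(y,u'))$ changes it by at most $8\pi K\delta_2$. By~\eqref{eq:gamma}, the resulting expectation is $\E[Z]$.
\end{proof}

\subsection{Finding a Second Preimage}

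Given $x$, call a hint $u$ \emph{good} if $\|z(F(x),u)-w(x)\|_\infty\le\tau$.

\begin{claim}\label{cl:boundary}
$\Pr[u'\text{ is good and }u\text{ is not}]\ge1/(4N^2)$.
\end{claim}

\begin{proof}
Let $\gamma_r$ be the probability that $u$ is good, given that the radius is $r$. The definition of $z$ gives $\gamma_0=1$.

A good hint determines $x$ from $(y,u)$, by rounding $z(y,u)$. So each fixed string is good for at most $2^{n'}$ values of $x$. A uniform string independent of $x$ is therefore good with probability at most $1/2$. This probability is a convex combination of the $\gamma_r$, so $\gamma_r\le1/2$ for some $r$.

Given a radius $r\ge1$, the step from $u$ to $u'$ moves towards $x$ with probability $r/n\ge1/n$. Conditioned on this, $x$ remains uniform, and $u$ and $u'$ are uniform on the spheres of radii $r$ and $r-1$ around it. The probability in the claim is thus at least
\[
\frac1{n(n+1)}\sum_{r=1}^n\max\{\gamma_{r-1}-\gamma_r,0\}\ge\frac1{2n(n+1)}\ge\frac1{4N^2}.\qedhere
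\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
Let $\mathcal{C}$ be the event that either $u$ is a second preimage of $x$, or $\|z(y,u')-w(x')\|_\infty\le1/10$ for some second preimage $x'$ of $x$. We first bound $\Pr[\mathcal{C}]$ from below.

Suppose $\mathcal{C}$ does not occur. Then $z(y,u')$ satisfies the hypothesis of Lemma~\ref{lem:decode}(a), or that of Lemma~\ref{lem:decode}(b) with the true secret $x$. In the first case, $Z\ge-2^{-N}$. In the second, every summand of $Z$ is nonnegative, because $v_j\in[0,1]$ implies $(2w_j(x)-1)(w_j(x)-v_j)\ge0$.

Suppose in addition that $u'$ is good and $u$ is not. Then $u\ne x$, and hence $F(u)\ne y$. Thus $z(y,u)=v(y,u)$, and some coordinate has $|w_j(x)-v_j(y,u)|>\tau$. Lemma~\ref{lem:decode}(c) gives $Z\ge\tau/(5N^2)$.

Since $Z\ge-1$ always, these cases combine to give
\[
Z\ge\frac{\tau}{5N^2}\,\mathbf{1}[u'\text{ is good and }u\text{ is not}]-2^{-N}-2\cdot\mathbf{1}[\mathcal{C}].
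\]
Let $\rho=\tau/(20N^4)=\Theta(N^{-6})$. Taking expectations and applying Claims~\ref{cl:three} and~\ref{cl:boundary},
\[
2\Pr[\mathcal{C}]\ge\rho-2^{-N}-O(N^{-7})\ge\rho/2.
\]

On input $x$, the circuit $\mathsf{Col}$ computes $y$ and samples $u,u'$ as above. It estimates each $v_j(y,u')$ by averaging $p_0(y,u',j,c)$ over $O(\log N)$ random choices of $c$. By Hoeffding's inequality, for any $x,u,u'$, all estimates are within $1/10$ with probability at least $1/2$. It rounds the first $n$ estimates to a string $x''$, and tests whether any of $u,u',x''$ is a second preimage of $x$. If $\mathcal{C}$ occurs and the estimates are accurate, one of them is. The success probability is at least $\rho/8$.
\end{proof}

\subsection{Hardness of OI and One-Way Functions}

\begin{corollary}\label{cor:equiv}
The following are equivalent.
\begin{enumerate}[(a)]
\item One-way functions exist.
\item There are a polynomial-time sampleable ensemble $\{\Dnat_\lambda\}$, a class $\A$ of three polynomial-time one-flip auditors, and an inverse polynomial $\eps$ such that every polynomial-size family of predictors fails to be $(\A,\eps(\lambda))$-OI for all sufficiently large $\lambda$.
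\item Statement (b) holds with some class $\A$ of auditors that are unrestricted in number, running time and access to the predictor.
\end{enumerate}
\end{corollary}

\begin{proof}
To obtain (b) from (a), apply Theorem~\ref{thm:flip} to the family of Theorem~\ref{thm:spr}. A polynomial-size predictor that is OI for infinitely many $\lambda$ would yield second preimages with non-negligible probability. Clearly (b) implies (c).

Now suppose (a) fails, and fix any sampleable ensemble and inverse polynomial $\eps$. Let $G$ map the sampler's coins to the individual it produces, and apply Theorem~\ref{thm:il} with $\delta=\eps/2$. Let $p'(i)$ be the probability that the sampler produces outcome $1$ when run on the coins $I(i)$. For infinitely many $\lambda$, we have $\E|p'(i)-p^*(i)|\le\eps/2$. Average $O(1/\eps^2)$ independent runs, and fix their coins by an averaging argument. This gives a polynomial-size predictor $p$ with $\E|p(i)-p^*(i)|\le\eps$. Real and simulated samples are then within statistical distance $\eps$, so $p$ is OI for every class of auditors. Thus (c) fails.
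\end{proof}

If $F_\lambda$ resists circuits of size $2^{\lambda^{\Omega(1)}}$, the same reduction gives the size lower bound $2^{\lambda^{\Omega(1)}}=2^{(1/\eps)^{\Omega(1)}}$ stated in the introduction.

\section{The Optimal Exponent for Oracle-Access OI}\label{sec:exp}

We now allow many queries and optimize the dependence on $\eps$. We again begin with an unconditional reduction.

\begin{theorem}\label{thm:exp}
Let $m\ge3$ be odd, let $b\ge1$ be an integer, and set $n=mb$ and $\zeta=1/(200m^2)$. Let $f$ be a function on $\bits^n$ with a circuit of size $S\ge n$. There are a distribution $\Dnat$, sampleable in time $\poly(S)$ given the circuit, and randomized oracle circuits $A$ and $\Inv$ of size $2^b\poly(S)$ with the following property. If $p$ is $(\{A\},\frac1{30\sqrt m})$-OI, then for uniform $x$, $\Inv^p(f(x))$ finds a preimage of $f(x)$ with probability greater than $\zeta^2$.
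\end{theorem}

\subsection{Hashed Hints}

Theorem~\ref{thm:spr} increases the input length polynomially, which would spoil the exponent. We therefore work with $f$ directly and use linear hashes as hints.

An \emph{instance of level $\ell$} is a triple $\kappa=(y,M,z)$ with $M\in\mathbb{F}_2^{\ell b\times n}$ and $z\in\mathbb{F}_2^{\ell b}$. A \emph{solution} is an $x'$ with $f(x')=y$ and $Mx'=z$. A \emph{planted} instance is $(f(x),M,Mx)$ for uniform $x$ and $M$. The next lemma says that finding a solution other than the planted one requires inverting $f$ without a hint.

\begin{lemma}\label{lem:wrong}
Let $T$ be a randomized algorithm that always returns a solution or $\bot$. Suppose it returns a solution with probability at most $\delta$ on $(f(x),M,z)$, where $x,M,z$ are independent and uniform. Then
\[
\Pr\bigl[T(f(x),M,Mx)\notin\{x,\bot\}\bigr]\le\sqrt\delta.
\]
\end{lemma}

\begin{proof}
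Fix the coins of $T$ and a value $y$ with $P\ge1$ preimages. Let $k$ be the number of rows of $M$, and let $W$ be the number of solutions of $(y,M,z)$. For uniform $M$ and $z$, two distinct preimages are both solutions with probability $2^{-2k}$. Hence $\E[W(W-1)]\le P^22^{-2k}$.

Whenever $T$ returns a solution, exactly $W-1$ solutions differ from it, and $(W-1)^2\le W(W-1)$. By Cauchy--Schwarz, the probability in the lemma, conditioned on $y$ and the coins, is
\[
\frac{2^k}{P}\,\E_{M,z}\bigl[(W-1)\mathbf{1}[T(y,M,z)\ne\bot]\bigr]
\le\sqrt{\Pr_{M,z}[T(y,M,z)\ne\bot]}.
\]
Average over $y$ and the coins, using concavity of the square root.
\end{proof}

\subsection{Inverting with an OI Predictor}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $r\in\bits^{n+1}$, write $\chi_x(r)=(-1)^{\langle(x,1),r\rangle}$.

\medskip\noindent\emph{Nature.} An individual has $m$ independent slots, indexed by $\ell=0,\dots,m-1$. Slot $\ell$ holds a planted level-$\ell$ instance $\kappa_\ell$, with secret $x_\ell$, and a uniform $r_\ell\in\bits^{n+1}$. Let $\chi_\ell=\chi_{x_\ell}(r_\ell)$. The outcome is $o^*=\mathbf{1}[\sum_\ell\chi_\ell>0]$.

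Conditioned on all secrets and instances, the $\chi_\ell$ are independent uniform signs. Under this conditioning,
\begin{equation}\label{eq:maj}
\E[o^*\chi_\ell]=2^{-m}\binom{m-1}{(m-1)/2}\ge\frac1{3\sqrt m}.
\end{equation}

\noindent\emph{Decoding.} Each of the following procedures returns a solution of its input or $\bot$.
\begin{itemize}
\item For $\ell<m$, the procedure $\Dec_\ell(\kappa)$ performs $2/\zeta$ independent trials. In each, it samples fresh contents for the other $m-1$ slots. It then applies Theorem~\ref{thm:gl} to the function mapping $r$ to the score obtained by placing $(\kappa,r)$ in slot $\ell$. If some list contains $(x',1)$ for a solution $x'$, it returns the first such $x'$.
\item The procedure $\Dec_m(y,M,z)$ returns $M^{-1}z$, provided $M$ is invertible and this is a solution.
\item For $\ell<m$, the procedure $\Ext_\ell(y,M,z)$ appends $b$ uniform rows to $M$. It runs $\Dec_{\ell+1}$ on each of the $2^b$ extensions of $z$, and returns the first solution found.
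\end{itemize}

\noindent\emph{The auditor and the inverter.} The auditor runs $\Dec_\ell(\kappa_\ell)$ and $\Ext_\ell(\kappa_\ell)$ for every slot, using independent coins. Call slot $\ell$ \emph{critical} if the former returns $\bot$ and the latter returns a solution $x'_\ell$. The auditor stakes $\chi_{x'_\ell}(r_\ell)$ for the first critical slot, or $0$ if there is none.

On input $y$, the inverter runs $\Dec_0$ on $y$. It also runs each $\Ext_\ell$ on $(y,M,z)$ with uniform $M$ and $z$. It outputs any preimage found. Both circuits have size $2^b\poly(S)$.

\medskip\noindent\emph{A critical slot is likely.} Suppose $\Inv^p$ succeeds with probability at most $\zeta^2$. We show that $\Delta_A(p)>1/(30\sqrt m)$.

Let $\gamma_\ell$ be the probability that $\Dec_\ell$ returns a solution of a planted level-$\ell$ instance. Then $\gamma_0\le\zeta^2$. Also $\gamma_m\ge1/4$, because a uniform square binary matrix is invertible with probability greater than $1/4$.

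One of the extensions tried by $\Ext_\ell(\kappa_\ell)$ is a planted instance of level $\ell+1$. So $\Ext_\ell(\kappa_\ell)$ succeeds with probability at least $\gamma_{\ell+1}$, and slot $\ell$ is critical with probability at least $\gamma_{\ell+1}-\gamma_\ell$. These bounds sum to at least $1/5$. Whether slot $\ell$ is critical depends only on $\kappa_\ell$ and on the coins used for that slot, so these events are independent. Therefore
\begin{equation}\label{eq:crit}
\Pr[\text{some slot is critical}]\ge1-e^{-1/5}\ge1/6.
\end{equation}

\noindent\emph{Bounding the advantage.} By Lemma~\ref{lem:wrong}, each $\Ext_\ell(\kappa_\ell)$ returns a solution other than $x_\ell$ with probability at most $\zeta$. Let $J_\ell$ indicate that $\ell$ is the first critical slot. By~\eqref{eq:adv},
\begin{equation}\label{eq:split}
\Delta_A(p)\ge\sum_\ell\E[J_\ell\,o^*\chi_\ell]-\sum_\ell\E[J_\ell\,p(i)\chi_\ell]-2m\zeta.
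\end{equation}
The indicators are functions of the instances and the auditor's coins, and do not involve $r_0,\dots,r_{m-1}$. By~\eqref{eq:maj} and~\eqref{eq:crit}, the first sum is at least $1/(18\sqrt m)$.

For the second sum, let $\hat p_\ell=\E_{r_\ell}[p(i)\chi_\ell]$. Then
\[
\E[J_\ell\,p(i)\chi_\ell]=\E[J_\ell\,\hat p_\ell]\le\E\bigl[\mathbf{1}[\Dec_\ell(\kappa_\ell)=\bot]\cdot|\hat p_\ell|\bigr].
\]
Condition on $(x_\ell,\kappa_\ell)$. The two factors on the right are now independent: one depends on the decoder's coins, and the other on the remaining slots of the sample. Let $\nu$ be the conditional probability that $|\hat p_\ell|\ge\zeta$. Each trial of $\Dec_\ell$ finds a solution with probability at least $\nu/2$. The conditional expectation is thus at most
\[
(1-\nu/2)^{2/\zeta}(\zeta+\nu)\le\zeta+\nu e^{-\nu/\zeta}\le2\zeta.
\]
Substituting into~\eqref{eq:split},
\[
\Delta_A(p)\ge\frac1{18\sqrt m}-4m\zeta=\frac1{18\sqrt m}-\frac1{50m}>\frac1{30\sqrt m}.\qedhere
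\]
\end{proof}

\subsection{Hardness of OI from Exponentially Hard Functions}

\begin{corollary}\label{cor:exp}
Suppose there are a polynomial-time function $f$ and a constant $\xi>0$ such that, for all large $n$, circuits of size $2^{\xi n}$ invert $f$ on uniform $n$-bit inputs with probability at most $2^{-\xi n}$. Then there are constants $C,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and $q\ge\eps^{-C}$. There are a distribution $\Dnat$ sampleable in time $\poly(\log q,1/\eps)$ and an auditor $A$ of size at most $q$ for which every $(\{A\},\eps)$-OI predictor has size $q^{\Omega(1/\eps^2)}$.
\end{corollary}

\begin{proof}
Let $m$ be the largest odd integer not exceeding $(60\eps)^{-2}$, which leaves a factor of two for finite precision. Let $b=\lfloor\frac12\log_2q\rfloor$, and apply Theorem~\ref{thm:exp} with $n=mb\le\eps^{-2}\log_2q$. The auditor and inverter have size at most $\sqrt q\cdot\poly(n)$. This is at most $q$ when $C$ is large and $\eps_0$ is small.

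An OI predictor of size $s'$ yields a circuit of size $O(qs')$ that inverts $f$ with probability greater than $(200m^2)^{-2}>2^{-\xi n}$. This circuit must have size greater than $2^{\xi mb}$. Hence $s'\ge q^{\xi m/3-2}=q^{\Omega(1/\eps^2)}$.
\end{proof}

An auditor of size $q$ makes at most $q$ queries, so the construction of~\cite{OI} gives a predictor of size $q^{O(1/\eps^2)}$ for this instance. Under the assumption of Corollary~\ref{cor:exp}, and in its range of parameters, only the constant in that exponent can be improved.

\end{document}
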